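\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Torig}{T_{\mathrm{orig}}}
\newcommand{\Tcorr}{T_{\mathrm{corr}}}

\begin{document}

\title{Noisy non-adaptive group testing: A short proof of the corrected NCOMP bound via Markov's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of finding $d$ defective items among $n$ from non-adaptive random group tests whose outcomes are flipped independently with probability $q<1/2$. Chan, Che, Jaggi and Saligrama stated that their NCOMP algorithm attains error probability $n^{-\delta}$ with $4.36(\sqrt{\delta}+\sqrt{1+\delta})^2(1-2q)^{-2}d\log_2 n$ tests. Their derivation is known to need $d=n^{o(1)}$. For $d=n^{\theta}$, the corrected bound has $\sqrt{\theta+\delta}$ in place of $\sqrt{\delta}$. We give a short proof of the corrected bound, valid for every $d$ once $dn^{\delta}\ge 7$. It writes the decoding rule as a product and applies Markov's inequality, with no binomial tail bound and no optimization. The same estimate gives the bound as originally printed, for fixed $\delta$ and large $n$, if $d\le n^{1/5}$ or $\delta\ge 1/4$. A separate argument shows that some restriction is necessary: the printed bound is false for $d=\lceil n^{0.9}\rceil$ and suitable fixed $q$ and $\delta$.
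\end{abstract}

\section{Introduction}

In {\it group testing}, which goes back to Dorfman~\cite{Dorfman}, one has to locate $d$ defective items in a population of size $n$. A test examines a pool of items and reports whether the pool contains a defective, and one wishes to use few tests. We work in the setting of Chan, Che, Jaggi and Saligrama~\cite{CCJS}, which has the following features.
\begin{itemize}
\item {\it Non-adaptive tests:} All pools are drawn at random before any outcome is seen.
\item {\it Small error:} The defective set must be recovered exactly, except with a prescribed probability.
\item {\it Noisy outcomes:} Every outcome is flipped independently with a known probability $q<1/2$.
\item {\it Efficient decoding:} The algorithm, called Noisy Combinatorial Orthogonal Matching Pursuit (NCOMP), declares an item defective when a large enough fraction of its tests are positive.
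\end{itemize}

The main theorem of~\cite{CCJS}, Theorem~6 there, says that NCOMP attains error probability $n^{-\delta}$ with at most
\begin{equation}\label{eq:orig}
\Torig=\frac{4.36\,(\sqrt{\delta}+\sqrt{1+\delta})^2}{(1-2q)^2}\,d\log n
\end{equation}
tests, where $\log$ is the binary logarithm. Its derivation lets $n\to\infty$ and discards the quantity $\theta=\ln d/\ln n$, although the standing assumption $d=o(n)$ does not force $\theta\to0$. This slip is pointed out by Scarlett and Cevher~\cite[footnote~3]{SC}, who note that it is repaired in the follow-up paper~\cite{CJSA}. Keeping the discarded term turns (\ref{eq:orig}) into
\begin{equation}\label{eq:corr}
\Tcorr=\frac{4.36\,(\sqrt{\theta+\delta}+\sqrt{1+\delta})^2}{(1-2q)^2}\,d\log n .
\end{equation}

We prove (\ref{eq:corr}) for all $d$ and $q$ as soon as $dn^{\delta}\ge7$, a condition that is automatic for fixed $\delta$ and large $n$. We also prove (\ref{eq:orig}) itself, for large $n$, when $d\le n^{1/5}$ or $\delta\ge1/4$. This includes the whole range $d=n^{o(1)}$ to which the original derivation applies. Finally, we show that (\ref{eq:orig}) cannot hold for all $d=o(n)$.

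The idea for the upper bounds is to give each positive test the weight $c(1-h)$ and each negative test the weight $c(1+h)$, where $h=(1-2q)/3$ and $c$ is a constant. Let $W$ be the product of the weights of the tests containing a given item. The condition $W\le1$ is then exactly the NCOMP rule, and $c$ sets its threshold. A defective item is missed with probability at most $\E W$, and a non-defective item is accepted with probability at most $\E W^{-2}$. Both expectations factor over the tests. The elementary inequality $(1+h^2)(1-3h^2)\le(1-h^2)^2$ shows that a single value of $c$ makes both small.

Section~\ref{sec:background} fixes the model and the algorithm, and Section~\ref{sec:results} states the results. Section~\ref{sec:lower} gives the counterexample to (\ref{eq:orig}). Section~\ref{sec:upper} contains the short proof, and uses nothing from Section~\ref{sec:lower}.

\subsection{Prior Work}

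The proof in~\cite{CCJS} conditions on the number of tests containing an item, applies the Chernoff--Hoeffding bound, sums out the conditioning by the binomial theorem, and replaces $1-e^{-x}$ by a chord. It does this for each of the two kinds of error, and then optimizes over the threshold and the density of the pools. Our proof keeps the union bound over items and needs none of these other steps. It also avoids approximating $(1-\alpha/d)^d$ by $e^{-\alpha}$, so that small $d$ needs no separate treatment.

The survey of Aldridge, Johnson and Scarlett~\cite[Section~3.4]{AJS} simplifies the analysis by changing the decoder: the number of tests containing an item is replaced by its mean. Gebhard, Johnson, Loick and Rolvien~\cite{GJLR} study noisy COMP for a design in which that number is constant, and compare it with the i.i.d.\ design. Both works give asymptotic rates for $d$ of order $n^\theta$ with $0<\theta<1$. Here the design and the form of the decoder are those of~\cite{CCJS}. Our aim is a simple proof, and we do not claim the best constants.

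The closest earlier argument is that of Scarlett and Cevher~\cite{SC}, for the likelihood-ratio decoder of Malyutov and Mateev~\cite{MM}. That decoder also scores an item by a product over tests. They control false positives by a change of measure, which amounts to Markov's inequality, and false negatives under noise by Bernstein's inequality. The convenient density at which every outcome is a fair coin is also used there. Laarhoven~\cite{Laarhoven} treats general per-test scores under a Gaussian assumption.

Applying Markov's inequality to a product of independent factors is the classical method of Bernstein and Chernoff~\cite{Chernoff}, and factors $1\pm h$ are familiar from proportional betting~\cite{Kelly}. Our contribution is the choice of weights and of the two moments, which reduces the NCOMP bound to a few lines of algebra.

\section{Background}\label{sec:background}

\subsection{Model and Notation}

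Throughout, $1\le d<n$ and $0\le q<1/2$. The defective set $\mathcal D\subset\{1,\dots,n\}$ is fixed but arbitrary, and has size $d$. The $T$ tests are the rows of a binary $T\times n$ matrix $M=(m_{ij})$, with $m_{ij}=1$ when test $i$ contains item $j$. The noiseless outcome of test $i$ is $y_i=\max_{j\in\mathcal D}m_{ij}$. The decoder sees $\hat y_i=y_i\oplus\nu_i$, where the $\nu_i$ are Bernoulli$(q)$, independent of each other and of $M$. We call test $i$ {\it positive} if $\hat y_i=1$, and {\it negative} otherwise.

The {\it error probability} $P_e$ is the probability, over $M$ and the noise, that the decoder's output is not $\mathcal D$.

\subsection{Algorithm}

\noindent{\bf NCOMP}~\cite{CCJS}: There are two design parameters, a density $p$ and a threshold $\tau$. The entries of $M$ are independent Bernoulli$(p)$ variables. For each item $j$ put
\[
\mathcal T_j=\{i:m_{ij}=1\},\qquad \mathcal S_j=\{i\in\mathcal T_j:\hat y_i=1\}.
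\]
Item $j$ is declared defective if and only if $|\mathcal S_j|\ge\tau|\mathcal T_j|$.

In~\cite{CCJS} the density is eventually set to $p=1/(2d)$, and the threshold is written as $\tau=1-q(1+\Delta)$ with $\Delta>0$. Our results also hold with thresholds of that form, as the note in Section~\ref{sec:upper} shows.

\section{Main Results}\label{sec:results}

\subsection{Lower Bound}

The first result explains why (\ref{eq:orig}) has to be corrected or restricted. It plays no part in the upper bounds.

\begin{theorem}\label{thm:lower}
There are constants $q\in(0,1/2)$ and $\delta>0$ such that, for $d=\lceil n^{0.9}\rceil$ and $n\to\infty$, NCOMP with at most $\Torig$ tests has $P_e\ge1/2-o(1)$, however $p$ and $\tau$ are chosen.
\end{theorem}

\subsection{Upper Bounds}

The following estimate is the heart of the paper.

\begin{theorem}\label{thm:upper}
Let $\epsilon,p\in(0,1)$ with $(1-p)^d\ge1/2$. If
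\begin{equation}\label{eq:T}
T\ \ge\ \frac{3}{p(1-2q)^2}\,\ln\frac{8nd^2}{\epsilon^3},
\end{equation}
then NCOMP with the threshold (\ref{eq:tau}) below has $P_e\le\epsilon$.
\end{theorem}

Setting $\epsilon=n^{-\delta}$ and comparing constants gives the main theorem of~\cite{CCJS}, in its corrected and in its printed form.

\begin{theorem}\label{thm:main}
Let $\delta>0$.
\begin{itemize}
\item[(a)] If $dn^{\delta}\ge7$, then NCOMP with $p=1/(2d)$ attains $P_e\le n^{-\delta}$ with at most $\Tcorr$ tests.
\item[(b)] If $n$ is sufficiently large in terms of $\delta$ alone, and either $d\le n^{1/5}$ or $\delta\ge1/4$, then NCOMP attains $P_e\le n^{-\delta}$ with at most $\Torig$ tests.
\end{itemize}
\end{theorem}

\section{Proof of the lower bound}\label{sec:lower}

This section uses one outside result. The {\it maximal correlation} of two finite-valued random variables $U,V$ is the supremum of $\E[\phi(U)\psi(V)]$ over $\phi(U),\psi(V)$ of mean zero and variance one. Witsenhausen~\cite{Witsenhausen} proved that if the pairs $(U_i,V_i)$, $1\le i\le T$, are independent, then the maximal correlation of $(U_1,\dots,U_T)$ and $(V_1,\dots,V_T)$ is the largest of the maximal correlations of the individual pairs.

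\vspace{0.1in}
\noindent{\bf Proof of Theorem~\ref{thm:lower}:}

Write $\eta=1-2q$, and assume $\eta\le1/3$. Put $g=\eta(1-p)^d$ and $K=Tpg^2$. Since $p(1-p)^{2d}\le pe^{-2pd}\le1/(2ed)$, the assumption $T\le\Torig$ gives
\[
K\le\frac{4.36}{2e\ln2}\,(\sqrt\delta+\sqrt{1+\delta})^2\ln n .
\]
The leading fraction is less than $1.158$, so we can fix $\delta>0$ small enough that $K\le1.16\ln n$.

The decision on item $j$ is a function of the variables $U_{ij}=m_{ij}(2\hat y_i-1)$, which are i.i.d.\ in $i$. Their law on the values $(0,+1,-1)$ is
\begin{align*}
P_1&=\bigl(1-p,\ p(1-q),\ pq\bigr) && (j\in\mathcal D),\\
P_0&=\bigl(1-p,\ p(1-q-g),\ p(q+g)\bigr) && (j\notin\mathcal D).
\end{align*}
Let $s_1$ and $s_0$ be the probabilities of misclassifying a given item of these two types, and let $s=\max(s_0,s_1)$. Then $P_e\ge s$.

{\it One item.} Let $\beta=\sum_u\sqrt{P_0(u)P_1(u)}$, let $R$ be the law $\sqrt{P_0P_1}/\beta$, and let $\ell=\ln(P_1/P_0)$, with $\ell(0)=0$. For $r,r'\in[q,1-q]$ with $|r-r'|=g$, Taylor expansion gives
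\begin{align*}
(\sqrt r-\sqrt{r'})^2&=\bigl(\tfrac12+O(\eta)\bigr)g^2,\\
\sqrt{rr'}\,\ln(r/r')&=r-r'+O(g^3).
\end{align*}
Here and below the implied constants are absolute. We sum over $u=\pm1$, using $1-\beta=\frac12\sum_u(\sqrt{P_0(u)}-\sqrt{P_1(u)})^2$ and noting that the two terms $r-r'$ cancel. This yields
\begin{gather*}
-\ln\beta=\bigl(\tfrac12+O(\eta)\bigr)pg^2,\\
\E_R\,\ell=O(pg^3),\qquad \E_R\,\ell^2=O(pg^2).
\end{gather*}
If $\Lambda$ is the sum of $T$ independent copies of $\ell$ under $R$, then
\[
\E|\Lambda|\le T|\E_R\,\ell|+(T\,\E_R\,\ell^2)^{1/2}=O(\eta K+\sqrt K).
\]
Each sequence $\mathbf u\in\{0,\pm1\}^T$ leads to a wrong decision for one of the two types. Hence, by Jensen's inequality,
\begin{align}
2s&\ge\sum_{\mathbf u}\min\{P_0^{\otimes T}(\mathbf u),P_1^{\otimes T}(\mathbf u)\}
=\beta^T\,\E\,e^{-|\Lambda|/2}\nonumber\\
&\ge\exp\bigl(-(\tfrac12+C\eta)K-C\sqrt K\bigr)\label{eq:one}
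\end{align}
for an absolute constant $C$. Fix $q$ so close to $1/2$ that $1.16(\frac12+C\eta)<0.59$. Then $s\ge n^{-0.6}$ for large $n$. If $p=0$ or $p>n^{-0.8}$, then $K\le T\exp(-2n^{0.1})=o(1)$, and (\ref{eq:one}) already gives $P_e\ge1/2-o(1)$.

{\it Many items.} It remains to treat $0<p\le n^{-0.8}$. For items $j\ne k$, consider the $3\times3$ table of differences between the joint law of $(U_{ij},U_{ik})$ and the product of its marginals. The four entries with both coordinates nonzero have absolute value at most $p^2$. Every row and column sums to zero, so the absolute values of all nine entries add up to at most $16p^2$. Each marginal probability is at least $p/3$, so a function of mean zero and variance one is bounded by $\sqrt{3/p}$. The pair therefore has maximal correlation at most $48p$. By Witsenhausen's theorem, the indicators of errors on $j$ and on $k$ have correlation at most $48p$.

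For large $n$ we have $n-d\ge d$, so we can pick $d$ items of the type whose misclassification probability is $s$. The number $N$ of errors among them has mean $ds$ and variance at most $ds+48pd^2s$. Chebyshev's inequality gives
\[
1-P_e\le\Pr(N=0)\le\frac1{ds}+\frac{48p}{s}\le n^{-0.3}+48n^{-0.2},
\]
which tends to zero. \hfill$\Box$

\section{Proofs of the upper bounds}\label{sec:upper}

\noindent{\bf Proof of Theorem~\ref{thm:upper}:}

Put
\[
h=\frac{1-2q}{3},\qquad a=\frac{\ln(2d/\epsilon)}{pT},\qquad b=\frac{\ln(2n/\epsilon)}{pT}.
\]
Hypothesis (\ref{eq:T}) says that $2a+b\le3h^2$, so $a,b\le1/3$. Let $c=(1-a)/(1-3h^2)$. Give test $i$ the weight $w_i=c(1-h)$ if it is positive and $w_i=c(1+h)$ if it is negative, and let $W_j=\prod_{i=1}^T w_i^{m_{ij}}$. Taking logarithms shows that $W_j\le1$ if and only if $|\mathcal S_j|\ge\tau|\mathcal T_j|$, where
\begin{equation}\label{eq:tau}
\tau=\frac{\ln\bigl(c(1+h)\bigr)}{\ln\bigl((1+h)/(1-h)\bigr)} .
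\end{equation}
So NCOMP declares $j$ defective exactly when $W_j\le1$.

If $j\in\mathcal D$, a test containing $j$ is positive with probability $1-q$. Hence
\begin{equation}\label{eq:def}
\E[w_i\mid m_{ij}=1]=c\bigl(1-h(1-2q)\bigr)=1-a .
\end{equation}
If $j\notin\mathcal D$, a test containing $j$ is positive with probability $1-q-(1-2q)(1-p)^d\le1/2$. As $w_i^{-2}$ is larger on positive tests, its conditional mean is at most the average of its two values:
\begin{equation}\label{eq:nondef}
\E[w_i^{-2}\mid m_{ij}=1]\le\frac{1+h^2}{c^2(1-h^2)^2}\le\frac{1-3h^2}{(1-a)^2}\le1-b .
\end{equation}
The second step uses $(1+h^2)(1-3h^2)=(1-h^2)^2-4h^4$, and the third uses $(1-a)^2(1-b)\ge1-2a-b\ge1-3h^2$.

The tests are independent, and each contains $j$ with probability $p$. By the union bound and Markov's inequality,
\begin{align*}
P_e&\le\sum_{j\in\mathcal D}\E\,W_j+\sum_{j\notin\mathcal D}\E\,W_j^{-2}\\
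&\le d(1-pa)^T+n(1-pb)^T\\
&\le de^{-paT}+ne^{-pbT}=\epsilon .
\end{align*}
\hfill$\Box$

\vspace{0.1in}
\noindent{\bf Note:} We have $\ln w_i=(\tau-\hat y_i)\ln\frac{1+h}{1-h}$. Since $\ln w_i\le w_i-1$, equation (\ref{eq:def}) implies $\tau<1-q$. For $q>0$, therefore, $\tau=1-q(1+\Delta)$ with $\Delta>0$, as in~\cite{CCJS}. For $q=0$ that form forces $\tau=1$. Raising the threshold to $1$ then creates no errors, because every test containing a defective item is positive.

\vspace{0.1in}
\noindent{\bf Proof of Theorem~\ref{thm:main}:}

Take $\epsilon=n^{-\delta}$, and let $T^*$ be the right-hand side of (\ref{eq:T}). It suffices to check that $T^*+1$ is at most the stated bound.

(a) The density $p=1/(2d)$ is allowed, since $(1-p)^d\ge1-pd=1/2$. Put $A=(\theta+\delta)\ln n$ and $B=(1+\delta)\ln n$, so that $B\ge A\ge\ln7$. As $4.36/\ln2>6.29$ and $(\sqrt A+\sqrt B)^2\ge B+3A$,
\[
T^*=\frac{6d\,(B+2A+\ln8)}{(1-2q)^2},\quad
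\Tcorr\ge\frac{6.29d\,(B+3A)}{(1-2q)^2}.
\]
Hence $\Tcorr-T^*\ge7\ln7-6\ln8>1$.

(b) Take $p=1-2^{-1/d}$, the largest allowed density, and put $\kappa_d=3\ln2/(pd)$. Then $\kappa_d\le6\ln2<4.16$ because $p\ge1/(2d)$, and $\kappa_d\to3$ as $d\to\infty$. With $F=(\sqrt\delta+\sqrt{1+\delta})^2\ge1+4\delta$,
\[
\frac{T^*+1}{\Torig}=\frac{\kappa_d\,(1+2\theta+3\delta)}{4.36\,F}+O\!\left(\frac1{\log n}\right),
\]
uniformly in $d$ and $q$. If $d\le\ln n$, then $\theta=o(1)$ and the ratio is at most $4.16/4.36+o(1)$. If $d>\ln n$, then $\kappa_d=3+o(1)$, and we use $1+2\theta+3\delta\le1.44F$. This is clear for $\theta\le1/5$. For $\delta\ge1/4$ it follows from $\theta\le1$ and $F\ge(1+1/\sqrt5)^2(1+\delta)>2.09(1+\delta)$. The ratio is then at most $4.32/4.36+o(1)$. In both cases it is below $1$ for large $n$. \hfill$\Box$

\end{document}
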